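# Proximal Variable Smoothing with Nested Stepsizes: $\tilde O(\epsilon^{-2})$ Iterations for Weakly Convex Composite Minimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a stepsize rule for the proximal variable smoothing of Kume and Yamada. Each iteration is still one forward-backward step on a Moreau-smoothed cost, and no step is discarded. With the new rule, the smoothing index enters the complexity only polylogarithmically in every fixed dimension $d$. An $\epsilon$-stationary point is found in $O(\epsilon^{-2}\min\{\epsilon^{-1},\log^{O(d)}\epsilon^{-1}\})$ iterations, compared with the known $O(\epsilon^{-3})$. This needs no definability, constraint qualification or bounded iterates. For bounded iterates and Kurdyka–Łojasiewicz exponent $\theta$, the bound becomes $\tilde O(\epsilon^{-(2-1/\theta)})$, which is polylogarithmic for $\theta=1/2$.

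## I. Introduction

We study the following problem from [1].

**Problem I.1.** Let $\mathcal X,\mathcal Z$ be Euclidean spaces and $d:=\dim\mathcal X$. Minimize $\Phi:=h+g\circ\mathfrak S+\phi$ over $\mathcal X$, where:

1. $\phi:\mathcal X\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous, convex and prox-friendly;
2. $h:\mathcal X\to\mathbb R$ is differentiable, with $\nabla h$ being $L_h$-Lipschitz over $\operatorname{dom}\phi$;
3. $\mathfrak S:\mathcal X\to\mathcal Z$ is continuously differentiable;
4. $g:\mathcal Z\to\mathbb R$ is $L_g$-Lipschitz, $\eta$-weakly convex with $\eta>0$, and prox-friendly;
5. $\inf\Phi>-\infty$.

Instances arise in sparse estimation, robust estimation and MIMO signal detection [1], [2].

Extending [3], [4], Kume and Yamada [1] introduced the iteration

$$x_{n+1}=\operatorname{prox}_{\gamma_n\phi}\big(x_n-\gamma_n\nabla f_{\mu_n}(x_n)\big),\qquad f_\mu:=h+{}^{\mu}g\circ\mathfrak S,\tag{1}$$

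where ${}^{\mu}g$ is the Moreau envelope and $\mu_n\searrow0$. Their main theorem [1, Thm. III.4] assumes Armijo stepsizes and $\sum_n\mu_n=\infty$. It shows that a stationarity measure vanishes along some subsequence, whose cluster points are stationary. They later obtained the rate $O(\epsilon^{-3})$ [2] and treated nonconvex $\phi$ [5]. For linear $\mathfrak S$, convergence of the iterates under Kurdyka–Łojasiewicz (KL) assumptions is proved in [6], [7]. For convex $g$, the problem is of nonconvex-concave minimax type, where other algorithms reach the order $\epsilon^{-5/2}$ [8], [9].

The rate $\epsilon^{-3}$ is the product of the smooth rate $\epsilon^{-2}$ and the Lipschitz constant $\mu^{-1}\approx\epsilon^{-1}$ of $\nabla f_\mu$. We show that, in fixed dimension, the choice of $\gamma_n$ in (1) can reduce the second factor to a power of $\log\mu^{-1}$ (Theorems III.3 and III.4). The remaining exponent $2$ is optimal: for each fixed $d\ge6$, the smooth case $g=\phi=0$ already needs $\epsilon^{-2}$ queries up to logarithmic factors [10].

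Our rule takes long steps. When a long step inflates the residual, the rule calls itself to reduce the residual again. The starting points of nested calls, viewed from the current iterate, form almost obtuse angles. This bounds the nesting depth by $3d+1$, however small $\mu$ is.

**Notation.** $\mathrm D\mathfrak S$ is the derivative of $\mathfrak S$, and $A^*$ is the adjoint of $A$. A function $F$ is $\rho$-weakly convex if $F+\frac\rho2\|\cdot\|^2$ is convex. $\tilde O$ hides a factor $\log^{O(d)}\epsilon^{-1}$.

## II. Preliminary on Nonsmooth Analysis

We write $\partial$ for the general subdifferential [11]. If $F$ is proper, lower semicontinuous and $\rho$-weakly convex, then

$$F(x)\ge F(p)+\langle\xi,x-p\rangle-\tfrac\rho2\|x-p\|^2\qquad(x\in\mathcal X,\ \xi\in\partial F(p)).\tag{2}$$

**Definition II.1 (Stationarity).** A point $x$ is *stationary* if $0\in\partial\Phi(x)$. It is *$(\epsilon,\delta)$-stationary* if some $z\in\mathcal Z$ satisfies

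$$\operatorname{dist}\big(0,\nabla h(x)+\mathrm D\mathfrak S(x)^*\partial g(z)+\partial\phi(x)\big)\le\epsilon,\qquad\|\mathfrak S(x)-z\|\le\delta.$$

The case $\delta=\epsilon$ is the *$\epsilon$-stationarity* of [2, Def. II.2].

For $0<\mu\le(2\eta)^{-1}$, let ${}^{\mu}g(u)$ and $\operatorname{prox}_{\mu g}(u)$ be the minimum and the minimizer of $g+\|\cdot-u\|^2/(2\mu)$. The following properties are standard [2], [3], [12]. The envelope ${}^{\mu}g$ is $2\eta$-weakly convex. Its gradient

$$\nabla{}^{\mu}g(u)=\mu^{-1}\big(u-\operatorname{prox}_{\mu g}(u)\big)\in\partial g\big(\operatorname{prox}_{\mu g}(u)\big)\tag{3}$$

is $\mu^{-1}$-Lipschitz and has norm at most $L_g$. With ${}^0g:=g$,

$${}^{\mu}g\le{}^{\mu'}g\le{}^{\mu}g+L_g^2(\mu-\mu')\qquad(0\le\mu'\le\mu).\tag{4}$$

The stationarity measure used in [1] is

$$\mathcal M_\gamma^{f_\mu,\phi}(x):=\gamma^{-1}\|x-\operatorname{prox}_{\gamma\phi}(x-\gamma\nabla f_\mu(x))\|.$$

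It is nonincreasing in $\gamma>0$ [13, Thm. 10.9].

**Fact II.2 ([1, Thm. III.1(b)], proved in [2]).** If $u_j\to\bar x$, $\nu_j\searrow0$ and $\liminf_j\mathcal M_\gamma^{f_{\nu_j},\phi}(u_j)=0$ for some $\gamma>0$, then $\bar x$ is stationary.

**Fact II.3 (Subgradient flow [14, Thms. 2.4.15 and 4.0.4]).** Let $F$ be as in (2), and set $\omega(p):=\operatorname{dist}(0,\partial F(p))$. If $\omega(p)<\infty$, there is a locally Lipschitz curve $y:[0,\infty)\to\mathcal X$ with $y(0)=p$ such that:

- $-\dot y(t)\in\partial F(y(t))$ and $\|\dot y(t)\|=\omega(y(t))$ for almost every $t$;
- $e^{-\rho t}\omega(y(t))$ is nonincreasing;
- $F(p)-F(y(t))=\int_0^t\|\dot y\|^2$ for every $t$.

## III. Proximal Variable Smoothing with Nested Stepsizes

We assume the condition given in [1, Rem. III.3(a)] to ensure the gradient Lipschitz assumption of that paper. It holds for every linear $\mathfrak S$.

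**Assumption III.1.** Over $\operatorname{dom}\phi$, the derivative $\mathrm D\mathfrak S$ is $L_{\mathrm D\mathfrak S}$-Lipschitz and has operator norm at most $L_{\mathfrak S}>0$.

For $0<\mu\le(2\eta)^{-1}$, put

$$\rho:=L_h+L_gL_{\mathrm D\mathfrak S}+2\eta L_{\mathfrak S}^2,\qquad L:=\rho+2L_{\mathfrak S}^2/\mu.\tag{5}$$

**Lemma III.2.** Under Assumption III.1, the following hold over $\operatorname{dom}\phi$:

- (a) $f_\mu$ is $\rho$-weakly convex;
- (b) $\nabla f_\mu$ is $L$-Lipschitz;
- (c) $\mathrm{Id}-\gamma\nabla f_\mu$ is $(1+\rho\gamma)$-Lipschitz for $0<\gamma\le1/L$.

The operation **Step**$(\gamma)$ performs (1) with $\gamma_n=\gamma$ and the current index $\mu_n=\mu$. It stores

$$w_{n+1}:=(x_n-x_{n+1})/\gamma_n-\nabla f_{\mu_n}(x_n)\in\partial\phi(x_{n+1})$$

and increments $n$. The *residual* is the norm of

$$v_n:=\nabla f_\mu(x_n)+w_n\in\partial(f_\mu+\phi)(x_n).$$

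Let $K:=10^7$, and let $M$ be a sufficiently large universal integer. Define

$$J:=\lceil\log_2(1+L/\rho)\rceil,\qquad m:=(MJ)^3,\qquad\bar\gamma:=\frac1{\rho m^2}.\tag{6}$$

Let $\underline\gamma$ be the largest of $\bar\gamma,\bar\gamma/2,\bar\gamma/4,\dots$ that is at most $1/L$. Then $\underline\gamma\ge\min\{\bar\gamma,1/(2L)\}$. Since $J^6=O(L/\rho)$, there is a universal $\beta>0$ such that

$$\underline\gamma\ge\beta/L,\qquad\bar\gamma\le2^J\underline\gamma,\qquad1+L\bar\gamma\le2^J.\tag{7}$$

The *duration* of a run of consecutive steps is the sum of their stepsizes. Steps are grouped into *blocks*, and a block includes the steps of the recursive calls made inside it. A block of duration $t$ from $x_a$ to $x_b$ *passes* if it satisfies the Armijo-type condition

$$(f_\mu+\phi)(x_b)\le(f_\mu+\phi)(x_a)-\sigma^2t/16,\tag{8}$$

where $\sigma$ is the local variable in Algorithm 2.

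**Algorithm 1** (Proximal variable smoothing with nested stepsizes)

```
Input: x_0 ∈ X, α ≥ 1
x_1 ← prox_φ(x_0);  w_1 ← x_0 − x_1;  n ← 1
for stage l = 1, 2, ... do
    μ ← 2^(−αl)/(2η);  ε ← 2^(−l);  update (5) and (6)
    while ‖v_n‖ > ε do Sweep(γ_max)
    n(l) ← n;  Step(γ_min)
```

**Algorithm 2** (Sweep$(\Gamma)$, with local variables $\sigma$, $\gamma$ and *rising*)

```
σ ← ‖v_n‖;  γ ← γ_min;  rising ← true
loop                                   (each round is one block)
    if γ = γ_min then
        repeat m times
            Step(γ)
            if ‖v_n‖ ≤ σ/2 then return (a successful call)
    else
        repeat
            Step(γ)
            while ‖v_n‖ > Kσ do Sweep(γ/2)
        until the duration of this block is at least mγ
    if this block violates (8) then rising ← false
    if rising and γ = Γ then return    (an unsuccessful call)
    if rising then γ ← 2γ else γ ← γ/2
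```

Here `γ_min` is $\underline\gamma$ and `γ_max` is $\bar\gamma$. A call doubles its stepsize while its blocks pass. After the first failure, it halves the stepsize back to $\underline\gamma$. We prove that every call terminates and that all stepsizes lie in $[\underline\gamma,\bar\gamma]$.

**Theorem III.3 (Cost of one stage).** Under Assumption III.1, the while loop in Algorithm 1 terminates for every $\epsilon>0$. Let $\sigma_0$ be its initial residual, and let $\Delta$ be the decrease of $f_\mu+\phi$ over the loop. The number of its steps is at most

$$C_0\left(\frac{\rho\Delta}{\epsilon^2}+\log\Big(2+\frac{\sigma_0}\epsilon\Big)\right)\min\left\{\frac L\rho,\ (MJ)^{15d+8}\right\},\tag{9}$$

where $C_0$ is universal.

**Theorem III.4 (Convergence analysis of Algorithm 1).** Consider Problem I.1 under Assumption III.1.

**(a)** The point $x_{n(l)}$ is $\big(2^{-l},\,L_g2^{-\alpha l}/(2\eta)\big)$-stationary, and $\mathcal M_\gamma^{f_{\mu_{n(l)}},\phi}(x_{n(l)})\le2^{-l}$ for every $\gamma>0$. Moreover,

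$$n(l)\le C\,4^l\min\{2^{\alpha l},(Cl)^{15d+8}\}.$$

The constant $C$ depends only on $\alpha$, $\Phi(x_1)-\inf\Phi$, $\|v_1\|$, $\eta$ and the four Lipschitz constants. With $\alpha=1$, an $\epsilon$-stationary point is thus reached within

$$O\big(\epsilon^{-2}\min\{\epsilon^{-1},\log^{15d+8}\epsilon^{-1}\}\big)\ \text{iterations}.$$

**(b)** Every cluster point of $(x_n)_{n=1}^\infty$ is stationary.

**(c)** Let $\alpha\ge2$, and suppose that $(x_n)$ is bounded. Suppose also that $\Phi$ has KL exponent $\theta\in[\frac12,1)$ at each cluster point $\bar x$. That is, for some $c>0$,

$$\Phi(x)-\Phi(\bar x)\le c\operatorname{dist}(0,\partial\Phi(x))^{1/\theta}\tag{10}$$

whenever $(x,\Phi(x))$ is close to $(\bar x,\Phi(\bar x))$. Then an $\epsilon$-stationary point is reached within $O(\epsilon^{-(2-1/\theta)}\log^{15d+10}\epsilon^{-1})$ iterations.

The proofs are in the appendices.

**Remark III.5 (Relation to previous works).**

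(a) *Variable smoothing.* Parts (a) and (b) give both conclusions of [1, Thm. III.4] for the new stepsizes, with an explicit subsequence. The bound in (a) retains the dimension-free order $\epsilon^{-3}$ of [2] and improves it in every fixed dimension. By (7), our stepsizes obey the lower and upper bounds required in [1]. Individual steps need not satisfy the Armijo condition. The condition $\sum_n\mu_n=\infty$ is no longer needed: by (a), this sum is finite when $\alpha>2$. The KL rates in [7] for diminishing stepsizes are polynomial even when $\theta=1/2$, whereas (c) is then polylogarithmic.

(b) *Inner solvers.* The prox-linear method needs $O(\epsilon^{-2})$ convex subproblems [15]. In fixed dimension, cutting-plane methods solve convex subproblems at a logarithmic cost. Our contribution is that the unmodified update (1) attains the exponent $2$.

(c) *Long steps.* Recursive interleaving of long and short steps appears in [16], for sums of non-interacting well-conditioned functions. Alternating long and short steps is used in [17] under fourth-order growth. Silver stepsizes [18] give a dimension-free polynomial speedup for smooth convex functions. Our halving phase is related to geometrically decaying subgradient steps [19] and to recursive regularization [20]. The comparison with the flow is in the style of [21]. To our knowledge, the depth bound in Proposition C.1 is new.

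## IV. Application to MU-MIMO Signal Detection

The detection model in [1, Sec. IV], for $U$ antennas and $P$-ary phase-shift keying, has variables $(r,\vartheta)\in[\underline r,1]^U\times\mathbb R^U$. Its function $g$ is a multiple of the $\ell_1$-norm, and $\mathfrak S(r,\vartheta)=\sin(P\vartheta/2)$ entrywise. Assumption III.1 holds with $L_{\mathfrak S}=P/2$ and $L_{\mathrm D\mathfrak S}=P^2/4$. Hence Theorem III.4 applies with $d=2U$, for every channel matrix.

The gain is asymptotic in $\epsilon$. Our constants are very large and the logarithmic exponent grows with $d$, so we do not claim a speedup at practical problem sizes.

## V. Conclusion

We gave a stepsize rule under which proximal variable smoothing needs $\tilde O(\epsilon^{-2})$ iterations in every fixed dimension, and fewer under a KL inequality. We do not know whether the dependence on $d$ can be made polynomial, or whether the same rate is possible when every step satisfies the Armijo condition.

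## Appendix A: Basic Estimates

*Proof of Lemma III.2.* Take $x,x'\in\operatorname{dom}\phi$. Put $u:=x-x'$ and $A:=\int_0^1\mathrm D\mathfrak S(x'+su)\,ds$, so that $\mathfrak S(x)-\mathfrak S(x')=Au$. Let $y,y'$ be the gradients of ${}^\mu g$ at $\mathfrak S(x),\mathfrak S(x')$, and put $b:=y-y'+2\eta Au$.

The function ${}^\mu g+\eta\|\cdot\|^2$ is convex with $(2/\mu)$-Lipschitz gradient. Cocoercivity gives $\langle b,Au\rangle\ge\frac\mu2\|b\|^2$. Therefore

$$\langle A^*b,u\rangle\ge0,\qquad\|A^*b\|\le\tfrac{2L_{\mathfrak S}^2}{\mu}\|u\|,\qquad\|u-\gamma A^*b\|\le\|u\|\quad(0<\gamma\le\mu/L_{\mathfrak S}^2).$$

The vector $\nabla f_\mu(x)-\nabla f_\mu(x')-A^*b$ equals

$$\nabla h(x)-\nabla h(x')+(\mathrm D\mathfrak S(x)-A)^*y-(\mathrm D\mathfrak S(x')-A)^*y'-2\eta A^*Au,$$

whose norm is at most $\rho\|u\|$. The three claims follow. ∎

**Conventions for Appendices A–C.** Fix a stage, and write $f:=f_\mu$, $F:=f+\phi$ and $\omega(p):=\operatorname{dist}(0,\partial F(p))$. Set $\kappa:=1/(MJ)$, so that $m=\kappa^{-3}$ and $J\kappa=1/M$.

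Constants hidden in $O(\cdot)$ depend only on $K$. In particular they do not depend on $M$, which is chosen last. Every run considered below has duration $t\le8Jm\bar\gamma$, so $\rho t\le\kappa\le1/8$. A step is *short* if $\gamma_n=\underline\gamma$, and *long* otherwise.

Let $G_n:=(x_n-x_{n+1})/\gamma_n$. For $\xi\in\partial F(p)$ and $\gamma>0$,

$$p=\operatorname{prox}_{\gamma\phi}(p-\gamma\nabla f(p)+\gamma\xi).\tag{11}$$

Nonexpansiveness of the proximity operator and Lemma III.2(b) give

$$\|G_n\|\le\|v_n\|,\qquad\|v_{n+1}\|\le(1+L\gamma_n)\|G_n\|.\tag{12}$$

For a short step, Lemma III.2(c) and the descent lemma give

$$\|v_{n+1}\|\le(1+\rho\underline\gamma)\|G_n\|,\qquad F(x_{n+1})\le F(x_n)-\tfrac12\underline\gamma\|G_n\|^2.\tag{13}$$

The *level* of a call is its variable $\sigma$. Its *children* are the calls it launches directly, and their levels exceed $K\sigma$. Its *own* steps are those made outside its children. For an own step $n$, set $V_n:=2K\sigma$.

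We have $\|v_n\|\le V_n$. Indeed, by (12) and (13), a block of short steps at most doubles the residual. After a long own step, the while loop ends only at a residual of at most $K\sigma$. Thus every block, and every long own step, starts at a residual of at most $K\sigma$.

For a run inside a call, let $Q:=\sum\gamma_n^2V_n^2$. Let $Q^\circ\le Q$ be the same sum over long steps only.

**Lemma A.1.** Consider a run from $x_a$ to $x_b$ of duration $t$, and a point $p$ with $\omega(p)<\infty$. Then

$$\|x_b-p\|\le e^{\rho t}\big(\|x_a-p\|+\omega(p)t+\sqrt{Q^\circ}\big).\tag{14}$$

If also $\omega(p)\le V_n$ throughout the run, the flow $y$ starting at $p$ satisfies

$$\|x_b-y(t)\|\le2\|x_a-p\|+4\sqrt Q.\tag{15}$$

*Proof.* Let $\xi\in\partial F(p)$. Add (2) at $x=x_n$ to the inequalities

$$\begin{aligned}f(p)&\ge f(x_n)+\langle\nabla f(x_n),p-x_n\rangle-\tfrac\rho2\|p-x_n\|^2,\\ \phi(p)&\ge\phi(x_{n+1})+\langle w_{n+1},p-x_{n+1}\rangle,\\ \phi(x_{n+1})&\ge\phi(x_n)+\langle w_n,x_{n+1}-x_n\rangle.\end{aligned}$$

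This gives

$$\langle G_n-\xi,x_n-p\rangle\ge-\rho\|x_n-p\|^2+\gamma_n\langle G_n-v_n,G_n\rangle.\tag{16}$$

Write $r_n:=\|x_n-p\|$. Expanding $\|x_n-\gamma_nG_n-p\|^2$ and using (16), we obtain

$$r_{n+1}^2\le r_n^2+2\gamma_n\big(\rho r_n^2+\omega(p)r_n\big)+\gamma_n^2V_n^2.\tag{17}$$

Hence $r_{n+1}^2\le(e^{\rho\gamma_n}r_n+\gamma_n\omega(p))^2+\gamma_n^2V_n^2$. For a short step the last term can be omitted, by (11) and Lemma III.2(c). Now (14) follows by induction, using $\sqrt{(u+\sqrt q)^2+q'}\le u+\sqrt{q+q'}$ for $u,q,q'\ge0$.

For (15), let $x(s)$ interpolate the iterates linearly, spending time $\gamma_n$ on step $n$. Put $E:=x-y$. During step $n$ we have $\|\dot y\|\le e^{1/8}V_n$ and $\|x(s)-x_n\|\le\gamma_nV_n$. Applying (16) at $y(s)$ with $\xi=-\dot y(s)$ gives, almost everywhere,

$$\tfrac12\tfrac{d}{ds}\|E\|^2\le\rho\|x_n-y\|^2+\big(\tfrac14+1+e^{1/8}\big)\gamma_nV_n^2\le2\rho\|E\|^2+3\gamma_nV_n^2.$$

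Gronwall's inequality yields $\|E(t)\|^2\le e^{1/2}(\|x_a-p\|^2+6Q)$, which implies (15). ∎

## Appendix B: Analysis of One Call

**Proposition B.1.** Let $\Gamma\in\{\underline\gamma,2\underline\gamma,4\underline\gamma,\dots,\bar\gamma\}$. Every call Sweep$(\Gamma)$ of level $\sigma>0$ terminates after at most $2J+1$ blocks and uses stepsizes in $[\underline\gamma,\Gamma]$. Let $T$ be its duration, and call $\ell:=\sigma T$ its *length*. Then:

- (a) $T\le6m\Gamma$, and $F$ decreases by at least $\sigma^2(T-\underline\gamma)/200$.
- (b) If the call is unsuccessful, then $T\ge m\Gamma$ and the final residual is at most $K\sigma$.
- (c) $Q^\circ\le\kappa^2\ell^2$ and $Q\le\kappa^2\ell^2+4K^2\sigma\underline\gamma\ell$.
- (d) All its iterates lie within $2\ell$ of its starting point. The last lies at distance at least $(\ell-\sigma\underline\gamma)/400$ from that point.

We use induction on $\Gamma$. The next two lemmas concern a call Sweep$(\Gamma)$ of level $\sigma$, and they assume the proposition for all smaller arguments. For $\Gamma=\underline\gamma$ there are no children, so this assumption is not used.

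**Lemma B.2 (Children of one step).** Consider a long own step with stepsize $\gamma$, and put $s:=K\sigma\gamma$. Let the first $k$ children following it have levels $\sigma_i$, durations $T_i$ and maximal length $\ell^*$. Suppose the first $k-1$ of them are successful. Then

$$k\le J,\qquad\sigma_i\underline\gamma\le2s,\qquad\sum_{i\le k}T_i\le2\ell^*/\sigma_k.$$

If a point $p$ with $\omega(p)\le3\sigma_k/K$ lies within $r$ of the starting point of the first child, then

$$\ell^*\le3200r+4s.\tag{18}$$

*Proof.* By (12), $K\sigma<\sigma_i\le2^{1-i}(1+L\gamma)K\sigma$. Together with (7) and $L\underline\gamma\le1$, this gives the first two claims. The third follows from $T_i\le\ell^*/\sigma_i$ and $\sigma_i\ge2^{k-i}\sigma_k$.

Apply (14) to the run formed by these $k$ children, using Proposition B.1(c). All its iterates lie within

$$D:=2\big(r+6\ell^*/K+\kappa\sqrt J\,\ell^*\big)$$

of $p$. Proposition B.1(d), applied to a child of maximal length, now gives

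$$\ell^*-2s\le400\cdot2D\le1600r+\ell^*/2.\qquad∎$$

Call a block *complete* if the call does not return successfully inside it.

**Lemma B.3 (One block).** Consider a complete block with own stepsize $\gamma\le\Gamma$, starting at $x_a$. Put $\lambda:=\sigma m\gamma$. Suppose some $p$ satisfies

$$\omega(p)\le2\sigma,\qquad\|x_a-p\|\le8\kappa\lambda.\tag{19}$$

Then the block ends at some $x_b$, its duration $t$ lies in $[m\gamma,2m\gamma]$, and $Q\le\kappa^2\lambda^2$. Each own step is followed by at most $J$ children, all successful and of length $O(\kappa\lambda)$.

Moreover, let $R:=(F(x_a)-F(x_b))/t$. There is a point $p'$ with $\|x_b-p'\|\le4\kappa\lambda$ such that

$$R\le\omega(p)^2+O(\kappa\sigma^2),\qquad\omega(p')^2\le R+O(\kappa\sigma^2).\tag{20}$$

*Proof.* If $\gamma=\underline\gamma$, then $t=m\gamma$ and $Q=4K^2\kappa^3\lambda^2\le\kappa^2\lambda^2$, so only (20) remains.

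Let $\gamma>\underline\gamma$. There are at most $m$ own steps, and each moves the iterate by at most $s=K\kappa^3\lambda\le\kappa\lambda$. We argue by induction over these steps. Suppose that the part of the block before the current own step has $Q\le\kappa^2\lambda^2$. Its duration is less than $m\gamma$.

*The children are successful.* Apply (15) to the flow from $p$. Just after the current own step, the iterate is within $21\kappa\lambda$ of a point where $\omega\le3\sigma$.

Suppose the first $k-1$ children of this step are successful and a $k$th is launched. Since $\sigma_k>K\sigma$, Lemma B.2 gives $\ell^*=O(\kappa\lambda)$ and

$$\sum_{i\le k}T_i=O(\kappa m\gamma)<m\gamma/2.$$

The $k$th child is a call Sweep$(\gamma/2)$, so it is successful by Proposition B.1(b). Hence all children are successful, and there are at most $J$ of them. The elapsed duration remains at most $2m\gamma$.

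*The bound on $Q$ persists.* By Proposition B.1(c) and Lemma B.2, a child of length $\ell$ contributes at most $\ell(\kappa^2\ell+8K^2s)$ to $Q$. Split all contributions so far into three groups.

1. The own steps contribute at most $4ms^2=O(\kappa^3\lambda^2)$.
2. Children of level above $K^2\sigma$ come first after their own step. Apply (18) to them, taking as reference point the iterate just before that step. There $\omega\le K\sigma$, and we may take $r=s$. So these children have length $O(s)$, and together they contribute $O(mJs^2)=O(J\kappa^3\lambda^2)$.
3. The other children have total length at most $K^2\sigma\cdot2m\gamma=2K^2\lambda$. Each has length $O(\kappa\lambda)$, so together they contribute $O(\kappa^3\lambda^2)$.

The sum is $O(\kappa^2\lambda^2/M)$, which is at most $\kappa^2\lambda^2$ for large $M$. This closes the induction.

*Proof of (20).* Recall that $\lambda\le\sigma t$ and $\rho t\le\kappa$. By (2) at $x_a$,

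$$F(x_a)-F(p)\le O(\kappa\sigma^2t).$$

By (14), $\|x_b-p\|\le\omega(p)t+O(\kappa\sigma t)$. Thus (2) at $p$ gives

$$F(p)-F(x_b)\le\omega(p)^2t+O(\kappa\sigma^2t).$$

Adding these proves the first inequality.

For the second, let $p':=y(t)$, where $y$ is now the flow from $x_a$. Then $\omega(p')\le2K\sigma$, and (15) gives $\|x_b-p'\|\le4\kappa\lambda$. Using Fact II.3, and then (2) at $x_b$ with $\|v_b\|\le2K\sigma$, we get

$$e^{-2\rho t}\,t\,\omega(p')^2\le F(x_a)-F(p')=Rt+F(x_b)-F(p')\le Rt+O(\kappa\sigma^2t).\qquad∎$$

*Proof of Proposition B.1.* By (13), a short step never increases $F$, and

$$\|v_{n+1}\|>\sigma/2\quad\Longrightarrow\quad F(x_n)-F(x_{n+1})\ge\underline\gamma\sigma^2/9.\tag{21}$$

If the call returns successfully in its first block, (21) gives (a). In that case $Q^\circ=0$ and $Q=4K^2\sigma\underline\gamma\ell$, which gives (c).

Otherwise the first block passes, by (21). We apply Lemma B.3 to the complete blocks in turn, up to the second block with stepsize $\underline\gamma$. By (7), there are at most $2J+1$ of them.

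For the first block, take $p$ to be the starting point of the call. For each later block, take the point $p'$ supplied by its predecessor. The distance condition in (19) holds because $\lambda$ at worst halves. The condition $\omega(p)\le2\sigma$ holds because (20) gives $\omega(p)^2\le\sigma^2(1+O(J\kappa))$.

If all blocks up to stepsize $\Gamma$ pass, the call returns unsuccessfully, and (b) holds. Otherwise some block has $R<\sigma^2/16$. By (20), every later complete block then has

$$R\le\sigma^2/16+O(J\kappa\sigma^2)<\sigma^2/9.$$

In view of (21), the second block with stepsize $\underline\gamma$ cannot be complete. So the call returns successfully inside it.

Let $\hat\gamma$ be the largest own stepsize. The stepsizes of the blocks sum to at most $3\hat\gamma$, so $T\le6m\hat\gamma$. The passing blocks have total duration at least $m\hat\gamma/2\ge T/12$. Every complete block has $R\ge-O(\kappa\sigma^2)$ by (20), and an incomplete block does not increase $F$. Hence $F$ decreases by at least

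$$\sigma^2T\big(1/192-O(\kappa)\big)\ge\sigma^2T/200.$$

This proves (a).

A block of duration $t$ contributes at most $\kappa^2\sigma^2Tt$ to $Q$. For complete blocks this follows from Lemma B.3. For the incomplete block it follows from $4K^2\underline\gamma\le\kappa^2m\underline\gamma\le\kappa^2T$. Summing proves (c).

Finally, in all cases, (14) with $p$ equal to the starting point gives the radius $2\ell$ in (d). If the final displacement is $r\le2\ell$, then (2) bounds the decrease of $F$ by $\sigma r+\rho r^2/2\le2\sigma r$. Comparing with (a) completes (d). ∎

## Appendix C: Depth of the Recursion

**Proposition C.1.** At most $3d+1$ calls are active at once. Consequently, a call Sweep$(\bar\gamma)$ makes at most $(MJ)^{15d+5}$ steps in total.

*Proof.* Consider calls $1,\dots,k+1$, each a child of the preceding one, with $k\ge1$. Let $a_i$ and $\sigma_i$ be their starting points and levels, and put $z:=a_{k+1}$. For $i\le k$, let $t_i$ be the duration of the run from $a_i$ to $z$, and put $\ell_i:=\sigma_it_i$.

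*Step 1: distances.* Fix $i\le k$, and let $\hat\gamma>\underline\gamma$ be the largest own stepsize of call $i$ before $z$. Its initial blocks, with stepsizes up to $\hat\gamma/2$, all passed. Let them end at the iterate $x'$ after duration $t'$. Then

$$m\hat\gamma/2\le t'\le t_i\le6m\hat\gamma,\qquad F(x')\le F(a_i)-\sigma_i\ell_i/192.$$

By Lemma B.3, the run from $a_i$ to $z$ satisfies

$$\sqrt Q\le3\kappa\sigma_im\hat\gamma\le6\kappa\ell_i.\tag{22}$$

By (14), this run stays within $2\ell_i$ of $a_i$.

Let $y$ be the flow from $a_i$. By (15), both $\|x'-y(t')\|$ and $\|z-y(t_i)\|$ are at most $24\kappa\ell_i$. Applying (2) at $y(t')$, where $\omega\le2\sigma_i$, gives

$$F(y(t_i))\le F(y(t'))\le F(x')+O(\kappa\sigma_i\ell_i)\le F(a_i)-\sigma_i\ell_i/200.$$

Since $\|y(t_i)-a_i\|\le2\ell_i$, inequality (2) at $a_i$ now gives $\|y(t_i)-a_i\|\ge\ell_i/400$. Therefore $b_i:=a_i-z$ satisfies

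$$\ell_i/500\le\|b_i\|\le2\ell_i.\tag{23}$$

By Lemma B.3, call $i+1$ has length $O(\kappa\sigma_im\hat\gamma)=O(\kappa\ell_i)$, which is at most $\ell_i/K$ for large $M$. Its level exceeds $K\sigma_i$. Thus

$$\ell_j/\ell_i\le K^{i-j},\qquad\sigma_i/\sigma_j\le K^{i-j}\qquad(i<j\le k).\tag{24}$$

*Step 2: angles.* Let $i<j\le k$. Sum (17), with $p=a_i$, over the run from $a_j$ to $z$. On this run $r_n\le2\ell_i$, and $\omega(a_i)\le\sigma_i$. Using (22) for call $j$ and $\rho t_i\le1/8$, we obtain

$$\|z-a_i\|^2-\|a_j-a_i\|^2\le2t_j(4\rho\ell_i^2+2\sigma_i\ell_i)+36\kappa^2\ell_j^2\le5\frac{\sigma_i}{\sigma_j}\ell_i\ell_j+\ell_j^2.$$

The left side equals $2\langle b_i,b_j\rangle-\|b_j\|^2$. By (23) and (24),

$$\frac{\langle b_i,b_j\rangle}{\|b_i\|\|b_j\|}\le5\cdot500^2\,K^{i-j}.\tag{25}$$

*Step 3: rank.* Let $H$ be the Gram matrix of the $k$ unit vectors $b_i/\|b_i\|$. By (25) and $K=10^7$, the positive entries in each row sum to at most $3/2$. Since $H$ is positive semidefinite, $\sum_{i,j}H_{ij}\ge0$. Hence

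$$\sum_{i,j}H_{ij}^2\le\sum_{i,j}|H_{ij}|\le3k.$$

The Cauchy–Schwarz inequality for the eigenvalues gives

$$k^2=(\operatorname{tr}H)^2\le\operatorname{rank}(H)\sum_{i,j}H_{ij}^2\le3dk.$$

Thus $k\le3d$.

Each call has at most $3Jm$ own steps and at most $3J^2m$ children. The total number of steps is therefore at most $2(3J^2m)^{3d+1}\le(MJ)^{15d+5}$. ∎

## Appendix D: Proofs of the Theorems

*Proof of Theorem III.3.* The function $F=f_\mu+\phi$ is bounded below by (4). By Proposition B.1, no call increases $F$. Each unsuccessful call made by the loop decreases $F$ by at least

$$\epsilon^2m\bar\gamma/400=\epsilon^2/(400\rho m).$$

So the number $N$ of unsuccessful calls is finite.

An unsuccessful call multiplies the residual by at most $K\le2^{24}$, and a successful call at least halves it. Hence the loop ends after at most $25N+1+\log_2(2+\sigma_0/\epsilon)$ calls, where $N\le400\rho m\Delta/\epsilon^2$.

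By (7) and Propositions B.1(a) and C.1, the number of steps in each call is at most

$$\min\left\{\frac{6m\bar\gamma}{\underline\gamma},\,(MJ)^{15d+5}\right\}\le\frac1m\min\left\{\frac{6L}{\beta\rho},\,(MJ)^{15d+8}\right\}.$$

Multiplying the two bounds gives (9). ∎

*Proof of Theorem III.4.* Divide the steps into *pieces*. A piece is either a call made directly by Algorithm 1 or the closing step of a stage. At the endpoints of pieces, the quantity

$$W:=(f_\mu+\phi)(x_n)+L_g^2\mu$$

is nonincreasing and at least $\inf\Phi$. This follows from Proposition B.1(a), (13) and (4).

**(a)** We have $\|v_{n(l)}\|\le2^{-l}$. The stationarity claim follows from (3) with $z=\operatorname{prox}_{\mu g}(\mathfrak S(x_{n(l)}))$. The bound on $\mathcal M_\gamma$ follows from (11).

In every stage, $\Delta\le\Phi(x_1)-\inf\Phi+L_g^2/(2\eta)$. A closing step at most doubles the residual, and changing $\mu$ alters it by at most $2L_gL_{\mathfrak S}$. So the initial residuals of the stages are uniformly bounded. In stage $l$, (5) gives $L/\rho\le1+2^{\alpha l+1}$, and hence $J\le\alpha l+3$. Summing (9) over the first $l$ stages, together with their closing steps, proves the bound on $n(l)$.

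**(b)** Let piece $j$ start at $u_j=x_n$ and have duration $T_j\le1/\rho$. Put $s_j:=\|G_n\|$ if it consists of one step, and $s_j:=\|v_n\|$ otherwise.

By (13) and Proposition B.1, the piece decreases $W$ by at least $s_j^2T_j/400$ and stays within $2s_jT_j$ of $u_j$. Thus $\sum_js_j^2T_j<\infty$ and $s_jT_j\to0$. In particular, every cluster point $\bar x$ of $(x_n)$ is a cluster point of $(u_j)$.

Suppose $\bar x$ is not stationary. We have $\mathcal M_{1/\rho}^{f_{\mu_n},\phi}(u_j)\le\|G_n\|\le s_j$. By Fact II.2, there are $r,\delta>0$ such that $s_j\ge\delta$ for all large $j$ with $\|u_j-\bar x\|<r$. The sum of $s_jT_j$ over these indices is finite.

Choose such an index with $\|u_j-\bar x\|<r/2$ and with remaining sum below $r/4$. By induction, all later pieces start within $r$ of $\bar x$. So $s_j\ge\delta$ for all large $j$. This is impossible, because the closing step of stage $l$ has $s_j\le2^{-l}$.

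**(c)** In stage $l$, write $x:=x_{n(l)}$, $\epsilon:=2^{-l}$ and $F:=f_\mu+\phi$. Since $\alpha\ge2$, we have $\mu=O(\epsilon^2)$. Let $W_l$ be the value of $W$ at $x$, and let $W_\infty:=\lim_lW_l$.

Choose a minimizer $p_l$ of $\Phi+\rho\|\cdot-x\|^2$, and put $r:=\|p_l-x\|$. By (2) and (4),

$$F(x)-\epsilon r-\tfrac\rho2r^2\le\Phi(p_l)\le F(x)+L_g^2\mu-\rho r^2.$$

Consequently,

$$r=O(\epsilon),\qquad\Phi(p_l)=W_l+O(\epsilon^2),\qquad\operatorname{dist}(0,\partial\Phi(p_l))\le2\rho r=O(\epsilon).$$

Suppose $p_l\to\bar x$ along a subsequence. Then $\bar x$ is a cluster point of $(x_n)$. Lower semicontinuity and the inequality $\Phi(p_l)\le\Phi(\bar x)+\rho\|\bar x-x_{n(l)}\|^2$ give $\Phi(\bar x)=W_\infty$. By (10), the numbers $2^{l/\theta}(W_l-W_\infty)$ are bounded along this subsequence. Since $(p_l)$ is bounded, these numbers are bounded over all $l$.

Stage $l+1$ therefore has $\Delta\le W_l-W_\infty=O(2^{-l/\theta})$. By (9), it takes $O\big((2^{(2-1/\theta)l}+l)\,l^{15d+8}\big)$ steps. Summing over the stages proves (c). ∎
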